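\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\e}{\varepsilon}
\newcommand{\s}{\sigma}
\newcommand{\re}{\mathbb{R}}
\newcommand{\ze}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\jap}[1]{\langle #1 \rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\title{Sharp limits for the spectral bias of one-layer neural networks
with fixed biases, and an activation function faster than FReX}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the spectral bias of a one-hidden-layer network with fixed
biases can be reduced by changing the activation function. Maci\`a and Nakamura
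found that with ReLU, and with their activation $\mathrm{FReX}(x)=e^{-|x|}$,
$n$ steps of gradient descent learn the frequencies up to order $n^{1/4}$.
We consider all localized Lipschitz activations which, like FReX, keep the
discrete model exactly parametrized for every small mesh size. We prove that the
best possible order is $n^{3/10}$ for compactly supported activations, and
$n^{3/10}(\log n)^{1/5}$ for exponentially decaying ones. Both orders are
attained by explicit functions.

We also find the optimal exponent under the decay $|x|^{-p}$, which is
$(3p-1)/(10p-4)$, and without exact parametrization, where it is $1/3$.
Among even Lipschitz activations, FReX is optimal.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

We ask how much faster a one-hidden-layer network with fixed biases can learn
high frequencies if its activation function $\s$ is chosen as well as possible.
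The setting is that of Maci\`a and Nakamura \cite[Section~5]{MN}, who study the
network
\begin{equation}\label{eq-net}
g(x)=\int_{-\infty}^{\infty}\psi(z)\,\s(x-z)\,dz,\quad x\in\re,
\end{equation}
and its discrete version, whose inputs and biases lie on the lattice $N^{-1}\ze$.
Only the weight $\psi$ is trained. They argue in favor of activations that are
fundamental solutions of second order differential operators, and propose
\[
Z(x)=\mathrm{FReX}(x)=e^{-|x|}.
\]
With this activation, $n$ steps of gradient descent learn the frequencies up to
$\Omega_n\approx n^{1/4}$. They obtain the same order for ReLU on an interval.

FReX has three properties that we wish to keep. It is \emph{Lipschitz}, so that
the derivatives used in backpropagation are bounded. It is \emph{localized}.
Finally, it is \emph{exact}: on every sufficiently fine lattice, each square
summable target is represented by one and only one square summable
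weight.\footnote{We allow every small mesh size $1/N$, with $N$ real; see
Remark~\ref{rem-real}. Without the Lipschitz condition our question is not
interesting, since a cusp or a jump improves the exponent at once.}
We show that $n^{1/4}$ can be improved without giving up any of these
properties, and we find exactly by how much.

Our first result is an example. The function
\begin{equation}\label{eq-W}
W(x)=e^{-|x|}\biggl\{1+\sum_{m=1}^\infty\frac1{m^{5/2}}
\biggl(\cos(m^{3/2}x)+(-1)^m\,\frac{1-\cos(m^{3/2}x)}{x}\biggr)\biggr\}
\end{equation}
is Lipschitz, exponentially decaying and exact, and it satisfies
\[
|\widehat W(\xi)|\asymp(1+|\xi|)^{-5/3},\qquad \Omega_n\asymp n^{3/10}.
\]
For targets in the Sobolev space $H^\rho$, the worst-case error after $n$ steps
from the zero weight drops from $n^{-\rho/4}$ to $n^{-3\rho/10}$. This is proved
in Sections~\ref{s-new} and~\ref{s-conv}, where the discrete model is also
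treated.

Our second result, proved in Section~\ref{s-lower}, is a lower bound for the
learning time, valid for all such activations. It shows that the exponent $3/10$
is the true limit. The complete answer for localized Lipschitz activations is as
follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
Class of activations & Best order of $\Omega_n$ & Theorems\\ \hline
even & $n^{1/4}$ & \ref{t-frex}\\
exact, compact support & $n^{3/10}$ & \ref{t-lower}, \ref{t-ex}\\
exact, exponential decay & $n^{3/10}(\log n)^{1/5}$ & \ref{t-lower}, \ref{t-ex}\\
exact, decay $|x|^{-p}$, $p>1$ & $n^{(3p-1)/(10p-4)}$ & \ref{t-lower}, \ref{t-ex}\\
not necessarily exact & $n^{1/3}$ & \ref{t-free}
\end{tabular}
\end{center}
The first three lines are sharp up to constants. In the last two lines the
stated order is an upper bound, and exponents arbitrarily close to it are
attained.

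Here is an informal explanation of the exponent. Suppose $|\hat\s|\approx a$ on
$[R,2R]$. Exactness turns out to force $\int_R^{2R}|\Re\hat\s|\lesssim 1/R$, so
an improvement on FReX must come from $\Im\hat\s$. The Lipschitz condition then
forces $\Im\hat\s$ to change sign at least about $(aR^2)^2$ times. At each change
of sign the real part has size $a$, and by localization it keeps this size on an
interval of length about one. Hence $a\,(aR^2)^2\lesssim1/R$, that is,
$a\lesssim R^{-5/3}$. The series \eqref{eq-W} is designed to make all of these
inequalities sharp at the same time.

We mention only the earlier work that is closest to ours. For spectral bias in
general, see Rahaman et al.\ \cite{Rah}. The fourth-power law for ReLU with fixed
biases is proved by Hong, Siegel, Tan and Xu \cite{HSTX} and by Zhang, Zhao,
Zhong and Zhou \cite{ZZZZ}. The bias is removed in \cite{HSTX} by a rescaled hat
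function, and by Dolean \cite{Dol} by a partition of unity. In both cases the
features are adapted to the mesh, whereas we use one fixed function at all
scales. Holzm\"uller and Sch\"olpple \cite{HS} determine the spectra of neural
kernels on spheres for activations that are smooth up to the origin on each
half-line. In that class, no continuous activation improves on the order given
by ReLU. Simon, Anand and DeWeese \cite{SAD} and Sahs, Pyle, Anselmi and Patel
\cite{SPAP} design activations from a prescribed kernel or spectrum, without our
constraints; the latter note that the phase of $\hat\s$ is free.

The idea that oscillating phases allow a bounded function to have large Fourier
coefficients is classical. It goes back to Hardy and Littlewood (see
\cite[Chapter~V]{Zyg}), and its general form is the theorem of de~Leeuw, Kahane
and Katznelson \cite{LKK}; see Saucedo and Tikhonov \cite{ST} for smoothness
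classes. The last line of the table is a version of this phenomenon, included
for comparison. Sine series with frequencies $m^\alpha$ and monotone
coefficients are studied by Oganesyan \cite{Oga}. We also use M\"obius inversion
of Poisson sums, as in Goldberg and Varga \cite{GV}, and a random argument in the
manner of Salem and Zygmund \cite{SZ}. To our knowledge, the obstruction caused
by exactness and the three middle lines of the table are new.

%%%%%%%%%%%%%%%%%%%%%%%
\section{The models}\label{s-model}

\subsection{Definition of the networks}

We write $\jap{x}=(1+x^2)^{1/2}$ and $\hat f(\xi)=\int e^{-ix\xi}f(x)\,dx$.
Positive constants $c,C$, and those implied by $\asymp$, may depend on the
activation, on the learning rate and on fixed exponents.

For $p>1$, let $\A_p$ be the class of real Lipschitz functions $\s\not\equiv0$
on $\re$ with
\[
|\s(x)|+|\s'(x)|\le C\jap{x}^{-p}\quad\text{for almost every }x.
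\]
We define $\A_{\exp}$ in the same way, with $Ce^{-\gamma|x|}$ for some
$\gamma>0$ on the right, and we denote by $\A_{\mathrm c}$ the subclass with
compact support. We call $\s$ \emph{admissible} if $\s\in\A_p$ for some $p>1$,
and we then write $L=\norm{\s'}_{L^\infty}$.

The continuous network \eqref{eq-net} is the operator $T\psi=\s*\psi$ on
$L^2(\re)$. For $N>0$, the discrete network is
\[
T_N\varphi(z)=\frac1N\sum_{t\in N^{-1}\ze}\varphi(t)\,\s(z-t),
\quad z\in N^{-1}\ze,
\]
acting on $\ell^2(N^{-1}\ze)$ with $\norm{\varphi}^2=N^{-1}\sum_z|\varphi(z)|^2$.
It is the Fourier multiplier with the continuous periodic symbol
\begin{equation}\label{eq-poisson}
S_N(\xi)=\frac1N\sum_{j\in\ze}\s(j/N)e^{-ij\xi/N}
=\sum_{k\in\ze}\hat\s(\xi+2\pi Nk).
\end{equation}
The second equality is the Poisson formula. It holds with absolute convergence,
because the $N^{-1}$-periodization of $\s(x)e^{-ix\xi}$ is Lipschitz. Thus $T_N$
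is bijective if and only if
\[
\alpha_N:=\min_\xi|S_N(\xi)|>0 .
\]
We call an admissible $\s$ \emph{exact} if $T_N$ is bijective for every
sufficiently large real $N$. For FReX, summing geometric series gives
\begin{equation}\label{eq-frex}
\hat Z(\xi)=\frac2{1+\xi^2},\qquad \alpha_N=\frac1N\tanh\frac1{2N},
\end{equation}
so FReX is exact.

\begin{rem}\label{rem-real}
In \cite{MN}, $N$ is an integer. Our definition says that exact parametrization
does not depend on a particular unit of length. Indeed, let
$J\subset(0,\infty)$ be any compact interval of positive length. Then $\s$ is
exact if and only if the discrete network with activation $\s(w\,\cdot)$ is
bijective for all large integers $N$ and all first-layer weights $w\in J$. This
is because the numbers $N/w$ cover a half-line.
\end{rem}

\subsection{Learning by gradient descent}

Let $f\in L^2(\re)$ be the target, and fix a learning rate $\e$ with
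$0<2\e\norm{T}^2<1$. Gradient descent for the loss $\norm{f-T\psi}^2_{L^2}$ is
the iteration $\psi_{n+1}=\psi_n+2\e T^*(f-g_n)$, where $g_n=T\psi_n$. As in
\cite{MN}, the error $e_n=f-g_n$ satisfies
\begin{equation}\label{eq-err}
\hat e_n(\xi)=r_\e(\xi)^n\,\hat e_0(\xi),\qquad
r_\e(\xi)=1-2\e|\hat\s(\xi)|^2 .
\end{equation}
The same holds for the discrete model, with $S_N$ in place of $\hat\s$. We
define the learned frequency range by
\[
\Omega_n=\sup\bigl\{R\ge0\bigm| r_\e(\xi)^n\le1/2\text{ whenever }|\xi|<R\bigr\}.
\]
It is finite, since $\hat\s(\xi)\to0$. From $r_\e^n\ge1-2\e n|\hat\s|^2$ we get
\begin{equation}\label{eq-nec}
\min_{|\xi|\le\Omega_n}|\hat\s(\xi)|\ge(4\e n)^{-1/2}
\quad\text{if }\Omega_n>0.
\end{equation}
Conversely, $r_\e^n\le\exp(-2\e n|\hat\s|^2)$. Hence, for $s>0$, $q\ge0$ and
large $n$,
\begin{equation}\label{eq-transl}
|\hat\s(\xi)|\asymp\jap{\xi}^{-s}\log^q(2+|\xi|)
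\quad\Longrightarrow\quad \Omega_n\asymp n^{1/(2s)}(\log n)^{q/s}.
\end{equation}

The range $\Omega_n$ also limits the speed of convergence for smooth targets.
By continuity $r_\e(\Omega_n)^n\ge1/2$, and so for $\rho>0$,
\begin{equation}\label{eq-worst}
\mathcal E_n(\rho):=\sup_{\norm{e_0}_{H^\rho}\le1}\norm{e_n}_{L^2}
=\sup_\xi\,\jap{\xi}^{-\rho}r_\e(\xi)^n\ge\tfrac12\jap{\Omega_n}^{-\rho}.
\end{equation}
Every upper bound for $\Omega_n$ is therefore a lower bound for the error.

%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower bounds for the learning time}\label{s-lower}

In this section $\s$ is admissible, and $u=\Re\hat\s$. The function $u$ is even,
bounded and continuous. Since $\xi\hat\s\in L^2$, the Cauchy--Schwarz inequality
gives
\begin{equation}\label{eq-apriori}
\int_R^{2R}|u(\xi)|\,d\xi\le CR^{-1/2},\quad R>0.
\end{equation}

\subsection{The alternating mode and two extremal properties of FReX}

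We begin with two respects in which FReX cannot be improved, not even by a
constant factor.

\begin{thm}\label{t-frex}
Let $\s$ be admissible.
\begin{enumerate}
\item[(i)] $\liminf_{N\to\infty}N^2\alpha_N\le L/2$, where $N$ runs over the
real numbers.
\item[(ii)] If $\s$ is even, then
$\liminf_{\xi\to\infty}\xi^2|\hat\s(\xi)|\le2L$, and $\Omega_n\le Cn^{1/4}$.
\end{enumerate}
For FReX, both lower limits are limits, and they equal $L/2$ and $2L$.
\end{thm}

\begin{proof}
We look at the symbol at the highest frequency $\pi N$ of the lattice, which
corresponds to the weights $(-1)^j$. For $\xi>0$, \eqref{eq-poisson} gives
\begin{equation}\label{eq-A}
A(\xi):=S_{\xi/\pi}(\xi)=\frac\pi\xi\sum_{j\in\ze}(-1)^j\s(\pi j/\xi)
=2\sum_{k\ge1,\ k\text{ odd}}u(k\xi).
\end{equation}
The first sum shows that $A$ is real and continuous, and that
$|A(\xi)|\le C(1+1/\xi)$.

\begin{lem}\label{l-cos}
For $x>0$, the following integrals converge absolutely, and
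\[
\biggl|\int_0^\infty(1-\cos x\xi)\,u(\xi)\,d\xi\biggr|\le\pi Lx,\qquad
\biggl|\int_0^\infty(1-\cos x\xi)\,A(\xi)\,d\xi\biggr|\le\frac{\pi^3}4Lx.
\]
\end{lem}

\begin{proof}
By \eqref{eq-apriori}, $\jap{\xi}^{1/4}u\in L^1$. By Fourier inversion, the
first integral equals $\frac\pi2(2\s(0)-\s(x)-\s(-x))$, which gives the first
bound. By \eqref{eq-A}, the second integral equals
\[
2\sum_{k\text{ odd}}\frac1k\int_0^\infty
\bigl(1-\cos(x\eta/k)\bigr)u(\eta)\,d\eta .
\]
Here everything converges absolutely, because $1-\cos t\le2|t|^{1/4}$. We apply
the first bound to each term and use $\sum_{k\text{ odd}}k^{-2}=\pi^2/8$.
\end{proof}

Let $(\Phi,D)$ be either $(u,\pi L)$ or $(A,\pi^3L/4)$. Suppose
$|\Phi(\xi)|\ge a\xi^{-2}$ for $\xi\ge\xi_0$, with $a>0$. Then $\Phi$ has
constant sign on $[\xi_0,\infty)$. The interval $(0,\xi_0)$ contributes $O(x^2)$
to the integrals in Lemma~\ref{l-cos}, and
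$\int_0^\infty(1-\cos x\xi)\xi^{-2}d\xi=\pi x/2$. Hence
$a\pi x/2\le Dx+O(x^2)$ as $x\to0$. We conclude that
\[
\liminf_{\xi\to\infty}\xi^2|u(\xi)|\le2L,\qquad
\liminf_{\xi\to\infty}\xi^2|A(\xi)|\le\pi^2L/2 .
\]
Since $\alpha_N\le|A(\pi N)|$, this proves (i). If $\s$ is even, then
$\hat\s=u$, and the first claim of (ii) follows.

For the second claim, note that $\Omega_n$ is bounded if $u$ has a zero.
Otherwise $u$ has constant sign, and Lemma~\ref{l-cos} with $x=1/R$ gives
$(1-\cos1)\int_R^{2R}|u|\le\pi L/R$. Thus $\min_{[R,2R]}|u|\le CR^{-2}$, and we
apply \eqref{eq-nec} with $R=\Omega_n/2$. The statement on FReX, for which $L=1$,
follows from \eqref{eq-frex}.
\end{proof}

\subsection{Exact activation functions}

We now drop the symmetry assumption. For $p>1$ we set
\[
s_p=\frac{5p-2}{3p-1}\in\Bigl(\frac32,\frac53\Bigr).
\]

\begin{thm}\label{t-lower}
Let $\s$ be exact, and let $\mu(R)=\min_{[R,2R]}|\hat\s|$. For large $R$ and $n$
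the following hold.
\begin{enumerate}
\item[(i)] If $\s\in\A_{\mathrm c}$, then $\mu(R)\le CR^{-5/3}$ and
$\Omega_n\le Cn^{3/10}$.
\item[(ii)] If $\s\in\A_{\exp}$, then $\mu(R)\le CR^{-5/3}(\log R)^{1/3}$ and
$\Omega_n\le Cn^{3/10}(\log n)^{1/5}$.
\item[(iii)] If $\s\in\A_p$, then $\mu(R)\le CR^{-s_p}$ and
$\Omega_n\le Cn^{(3p-1)/(10p-4)}$.
\end{enumerate}
\end{thm}

\begin{proof}
Exactness is used only in the next lemma, which improves \eqref{eq-apriori}.

\begin{lem}\label{l-real}
For large $R$, $\int_R^{2R}|u(\xi)|\,d\xi\le C/R$.
\end{lem}

\begin{proof}
By exactness, $A$ has no zero on some half-line $[\xi_0,\infty)$. Being real and
continuous, it has constant sign there. Lemma~\ref{l-cos} with $x=1/R$ gives,
for $R\ge\max(1,\xi_0)$,
\[
(1-\cos1)\int_R^{2R}|A|\le\frac{\pi^3L}{4R}
+\frac1{2R^2}\int_0^{\xi_0}\xi^2|A(\xi)|\,d\xi\le\frac CR .
\]
Let $\mathfrak m$ be the M\"obius function. By \eqref{eq-A},
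\[
\sum_{k\text{ odd}}\mathfrak m(k)A(k\xi)
=2\sum_{k,l\text{ odd}}\mathfrak m(k)\,u(kl\xi)=2u(\xi)
\quad\text{in }L^1(R,2R).
\]
The rearrangement is legitimate, since
$\int_R^{2R}|u(kl\xi)|\,d\xi\le C(kl)^{-3/2}$ by \eqref{eq-apriori}. Therefore
$2\int_R^{2R}|u|\le\sum_kk^{-1}\int_{kR}^{2kR}|A|\le CR^{-1}\sum_kk^{-2}$.
\end{proof}

For $X\ge1$, we measure the tail of $\s'$ by
\[
E(X)=\sum_{k=0}^\infty2^kX\,\norm{\s'}_{L^\infty(|x|\ge2^kX)} .
\]

\begin{lem}\label{l-main}
For large $R$ and all $X\ge1$,
\[
\mu(R)\le C\bigl(X^{1/3}R^{-5/3}+E(X)^{1/2}R^{-3/2}\bigr),
\]
where $C$ does not depend on $R$ or $X$.
\end{lem}

\begin{proof}
Write $\widehat{\s'}=i\xi\hat\s=V+iU$ with $U,V$ real, so that $U=\xi u$. Then
$|U|\le\norm{\s'}_{L^1}$, and $\int_R^{2R}|U|\le C$ by Lemma~\ref{l-real}. Let
$\beta=\min_{[R,2R]}|\widehat{\s'}|$. We may assume $\beta>0$. Divide $[R,2R]$
into closed intervals $I_j$ of equal length between $1/(2X)$ and $1/X$. Call
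$I_j$ \emph{bad} if $\sup_{I_j}|U|>\beta/2$, and let $K$ be the number of bad
intervals. We estimate $K$ from both sides.
\medskip

\noindent\textbf{1. }We claim that
\begin{equation}\label{eq-Kup}
K\le C\bigl(X/\beta+E(X)^2/\beta^2\bigr).
\end{equation}
Fix an even function $\zeta\in C_c^\infty(\re)$ with $0\le\zeta\le1$ and
$\zeta=1$ on $[-1,1]$. Split $\s'=g+h$, where $g=\zeta(\cdot/X)\s'$. Then
$\Im\hat g=U*k_X$, where $k_X(\xi)=X\hat\zeta(X\xi)/(2\pi)$ is real. Since
$\hat\zeta$ is a Schwartz function,
\[
\sum_j\sup_{\xi\in I_j}|k_X(\xi-\eta)|
\le CX\bigl(1+X\operatorname{dist}(\eta,[R,2R])\bigr)^{-2}.
\]
Integrating against $|U(\eta)|$, we obtain
\begin{equation}\label{eq-near}
\sum_j\sup_{I_j}|\Im\hat g|\le CX\int_R^{2R}|U|+C\norm{U}_{L^\infty}\le CX .
\end{equation}

Next, let $h_k$ be the restriction of $h$ to $Y\le|x|<2Y$, where $Y=2^kX$,
$k\ge0$. We have $\norm{(\hat h_k)'}_{L^2}\le2Y\norm{\hat h_k}_{L^2}$. The
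elementary inequality $\sup_I|G|^2\le|I|^{-1}\int_I|G|^2+2\int_I|GG'|$ thus gives
\[
\sum_j\sup_{I_j}|\hat h_k|^2\le(2X+4Y)\norm{\hat h_k}_{L^2}^2
\le CY^2\norm{\s'}^2_{L^\infty(|x|\ge Y)} .
\]
By the triangle inequality in $\ell^2$,
\begin{equation}\label{eq-far}
\sum_j\sup_{I_j}|\hat h|^2\le CE(X)^2 .
\end{equation}
On a bad interval, $\sup|\Im\hat g|>\beta/4$ or $\sup|\hat h|>\beta/4$. Hence
\eqref{eq-near} and \eqref{eq-far} imply \eqref{eq-Kup}.
\medskip

\noindent\textbf{2. }We claim that
\begin{equation}\label{eq-Klow}
\beta^2R^2\le C(K+1).
\end{equation}
If $K\ge R/2$, this follows from $\beta^2R\le\norm{\widehat{\s'}}_{L^2}^2$.
Otherwise, the union of the intervals that are not bad has length at least $R/2$
and at most $K+1$ components. On each component $|V|\ge\beta/2$, so $V$ has
constant sign there. Put $d=R/(4(K+1))$. The components contain at least
$R/(2d)-(K+1)=K+1$ non-overlapping intervals of length $d$. On exactly $K+1$ of
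them, place a symmetric tent function of height one with the sign of $V$, and
let $\phi$ be the sum of these tents. Then
\[
\frac{\beta R}{16}\le\int V\phi=\Re\int\widehat{\s'}\,\phi
=\Re\int\s'\,\hat\phi\le L\norm{\hat\phi}_{L^1}.
\]
By the Cauchy--Schwarz inequality with the weight $1+d^2x^2$ (the
Carlson--Beurling argument) and Plancherel's theorem,
\[
\norm{\hat\phi}_{L^1}^2\le\frac Cd
\bigl(\norm{\phi}_{L^2}^2+d^2\norm{\phi'}_{L^2}^2\bigr)\le C(K+1).
\]
This proves \eqref{eq-Klow}.
\medskip

Since $\beta\le\norm{\s'}_{L^1}$, we have $1\le CX/\beta$. The two claims
therefore give $\beta^2R^2\le C(X/\beta+E(X)^2/\beta^2)$, and so
\[
\beta\le C\bigl(X^{1/3}R^{-2/3}+E(X)^{1/2}R^{-1/2}\bigr).
\]
Finally, $\mu(R)\le\beta/R$.
\end{proof}

It remains to choose $X$. In case (i), take a constant $X$ with $E(X)=0$. In
case (ii), $E(X)\le Ce^{-\gamma X/2}$, and we take $X=1+(2/\gamma)\log R$. In
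case (iii), $E(X)\le CX^{1-p}$, and for $X=R^{1/(3p-1)}$ both terms in
Lemma~\ref{l-main} are $O(R^{-s_p})$. This proves the bounds for $\mu(R)$. The
bounds for $\Omega_n$ follow from \eqref{eq-nec} with $R=\Omega_n/2$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%
\section{New activation functions}\label{s-new}

In this section we show that all three bounds of Theorem~\ref{t-lower} are sharp.
Let $W$ be given by \eqref{eq-W}, where $(1-\cos\lambda x)/x$ means $0$ at $x=0$.
Let $W_{\mathrm c}$ be given by the same formula with $(1-|x|)_+^2$ in place of
$e^{-|x|}$.

\begin{thm}\label{t-ex}
\begin{enumerate}
\item[(i)] We have $W\in\A_{\exp}$ and $W_{\mathrm c}\in\A_{\mathrm c}$. Both
satisfy $|\hat\s(\xi)|\asymp\jap{\xi}^{-5/3}$ and $\Omega_n\asymp n^{3/10}$.
\item[(ii)] There is an explicit $\s\in\A_{\exp}$ with
\[
|\hat\s(\xi)|\asymp\jap{\xi}^{-5/3}\log^{1/3}(2+|\xi|),\qquad
\Omega_n\asymp n^{3/10}(\log n)^{1/5}.
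\]
\item[(iii)] For $p>1$ and $s_p<s<5/3$, there is $\s\in\A_p$ with
$|\hat\s(\xi)|\asymp\jap{\xi}^{-s}$ and $\Omega_n\asymp n^{1/(2s)}$.
\end{enumerate}
The estimates hold for all $\xi\in\re$ and all large $n$. In each case
$\Re\hat\s>0$, and $T_N$ is bijective for every $N>0$.
\end{thm}

The proof occupies Sections \ref{ss-def}--\ref{ss-random}.

\subsection{Definition of the family}\label{ss-def}

Let $X(t)$, $t\ge1$, be one of the functions
\[
X(t)=t^\delta\quad(0\le\delta<1/2),\qquad X(t)=1+\tfrac1{10}\log t .
\]
We define frequencies $\lambda$, spacings $\ell$ and amplitudes $a,b$ by
\[
\lambda(t)=\frac{t^{3/2}}{X(t)},\quad \ell(t)=\frac{\lambda(t)}t,\quad
a(t)=\frac{t^{1/2}}{\lambda(t)^2},\quad
b(t)=a(t)\lambda(t)=\frac{X(t)}t=\frac{t^{-1/2}}{\ell(t)},
\]
and we write $\lambda_m=\lambda(m)$, and so on. The function $\kappa=tX'/X$
equals $\delta$ in the first case. In the second case, $0<\kappa\le1/10$ and
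$t\kappa'=-\kappa^2$. From $t\ell'/\ell=1/2-\kappa$, $ta'/a=-5/2+2\kappa$ and
$tb'/b=\kappa-1$, one obtains the following facts.
\begin{itemize}
\item $\ell$ is increasing, $\ell(1)=1$, and
$(1+c)\ell(t)\le\ell(2t)\le2\ell(t)$.
\item $\ell\le\lambda'\le\frac32\ell$ and $\lambda''\asymp\ell/t$.
\item $a$ is convex and decreasing, $a(2t)\asymp a(t)$, $a(t)\le t^{-3/2}$, and
$\sum_{m\ge M}a_m\le CMa_M$.
\item $b$ is decreasing, $b\le1$, and $t|b'|+t^2|b''|\le Cb$.
\end{itemize}

Let the window $\chi$ be $e^{-|x|}$ or $(1-|x|)_+^2$. The Fourier transforms are
$2/(1+\xi^2)$ and $4(\xi-\sin\xi)/\xi^3$, so in both cases
\begin{equation}\label{eq-chi}
\hat\chi(\xi)\asymp\jap{\xi}^{-2}.
\end{equation}
All of our examples have the form
\begin{equation}\label{eq-family}
\begin{split}
\s&=B\chi+\sum_{m=1}^\infty\s_m,\\
\s_m(x)&=a_m\,\chi\Bigl(\frac x{Y_m}\Bigr)
\biggl(\theta_m\frac{\cos\eta_mx}{Y_m}+(-1)^m\frac{1-\cos\eta_mx}x\biggr),
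\end{split}
\end{equation}
where $B\in\re$, $\theta_m=\pm1$, $1\le Y_m\le X_m$ and
$|\eta_m-\lambda_m|\le1/4$. The series converges at each point. It also converges
in $L^1$, because $\norm{\s_m}_{L^1}\le Ca_m\log(2+\eta_mY_m)$. By the
\emph{standard choice} we mean
\[
B=1,\quad\theta_m=1,\quad Y_m=X_m,\quad\eta_m=\lambda_m .
\]
For $X\equiv1$ it gives $W$ and $W_{\mathrm c}$.

\subsection{The Fourier transform}

The odd terms in \eqref{eq-family} produce a square wave in $\Im\hat\s$, which
changes sign near each $\eta_m$. The even terms produce bumps in $\Re\hat\s$,
which cover these changes of sign.

\begin{lem}\label{l-fourier}
Let $\s$ be given by \eqref{eq-family}. For large $\xi>0$ we have
$|\hat\s(\xi)|\asymp a_j$, where $\eta_j$ is a point of $\{\eta_m\}$ nearest to
$\xi$. If $\theta_m=1$ for all $m$, then $\Re\hat\s\ge B\hat\chi$ on $\re$.
\end{lem}

\begin{proof}
Let $k_m(\xi)=Y_m\hat\chi(Y_m\xi)/(2\pi)$, which is a probability density, and
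let $v_m=\mathbf 1_{(0,\eta_m)}-\mathbf 1_{(-\eta_m,0)}$. Using
$(1-\cos\eta x)/x=\int_0^\eta\sin(tx)\,dt$, we compute
\begin{equation}\label{eq-termFT}
\begin{split}
\hat\s_m(\xi)={}&\frac{\theta_ma_m}2
\bigl\{\hat\chi(Y_m(\xi-\eta_m))+\hat\chi(Y_m(\xi+\eta_m))\bigr\}\\
&-i\pi(-1)^ma_m\,(k_m*v_m)(\xi).
\end{split}
\end{equation}
The last assertion of the lemma follows.

For $\xi>0$, set $d_m(\xi)=\hat\s_m(\xi)+i\pi(-1)^ma_mv_m(\xi)$. The function
$v_m$ is constant within the distance $\min(\xi,|\xi-\eta_m|)$ from $\xi$. So
\eqref{eq-chi} gives
\begin{equation}\label{eq-d1}
|d_m(\xi)|\le\frac{Ca_m}{1+Y_m\min(\xi,|\xi-\eta_m|)} .
\end{equation}
If $\eta_m\le\xi/2$, then $v_m(\xi)=0$ and
$|k_m*v_m(\xi)|\le2\eta_m\sup_{|t|\ge\xi/2}k_m(t)$. In that case
\begin{equation}\label{eq-d2}
|d_m(\xi)|\le Ca_m\lambda_m\xi^{-2}=Cb_m\xi^{-2}.
\end{equation}

Let $\xi\to\infty$, so that $\xi/\lambda_j\to1$. We sum $|d_m(\xi)|$ over
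$m\ne j$ in three ranges.
\begin{itemize}
\item For $m\le j/4$ we have $\eta_m\le\xi/2$. By \eqref{eq-d2}, the sum is at
most $C\lambda_j^{-2}X_j\log j=Ca_j\ell_j^{-1}\log j$.
\item For $j/4<m\le4j$ we have
$|\xi-\eta_m|\ge|\eta_m-\eta_j|/2\ge c\ell_j|m-j|$, and also
$\xi\ge c\ell_j|m-j|$. By \eqref{eq-d1}, the sum is at most
$Ca_j\ell_j^{-1}\log j$.
\item For $m>4j$ we have $\eta_m\ge2\xi$. By \eqref{eq-d1}, the sum is at most
$Cja_j/\lambda_j=Ca_j\ell_j^{-1}$.
\end{itemize}
All three sums are $o(a_j)$, and so is $B\hat\chi(\xi)=O(\lambda_j^{-2})$. Thus
\[
\hat\s(\xi)=-i\pi q(\xi)+d_j(\xi)+o(a_j),\qquad
q(\xi)=\sum_{\eta_m>\xi}(-1)^ma_m .
\]
The first index $M$ in the last sum is $j$ or $j+1$. Since $a$ is convex and
decreases to zero, $a_M/2\le|q(\xi)|\le a_M$. Hence $|q(\xi)|\asymp a_j$, and
$|\hat\s(\xi)|\le Ca_j$.

For the lower bound, put $t=Y_j|\xi-\eta_j|$, and note that
$|\xi-\eta_j|\le\xi$. By \eqref{eq-d1}, there is a constant $t_0$ such that
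$|d_j(\xi)|\le|q(\xi)|$ when $t\ge t_0$. In that case
$|\hat\s(\xi)|\ge2|q(\xi)|-o(a_j)$. If $t<t_0$, then \eqref{eq-termFT} and
\eqref{eq-chi} give $|\Re d_j(\xi)|\ge a_j\hat\chi(t)/2\ge ca_j$. Since $q$ is
real, $|\Re\hat\s(\xi)|\ge ca_j-o(a_j)$.
\end{proof}

Since $\xi\asymp\lambda_j$, the size $a_j\asymp j^{1/2}\xi^{-2}$ can be written as
\begin{equation}\label{eq-size}
a_j\asymp\begin{cases}
\xi^{-s(\delta)},\quad s(\delta)=2-\dfrac1{3-2\delta},&\text{if }X(t)=t^\delta,\\[1.5ex]
\xi^{-5/3}(\log\xi)^{1/3},&\text{if }X(t)=1+\frac1{10}\log t.
\end{cases}
\end{equation}
The function $s(\delta)$ decreases from $5/3$ to $3/2$ on $[0,1/2]$, and
$s(1/(2p))=s_p$.

\subsection{Two sine series}

The Lipschitz property depends on cancellation in the series
\[
P_M(x)=\sum_{m\ge M}\frac{\sin\lambda_mx}m,\qquad
Q_M(x)=\sum_{m\ge M}(-1)^mb_m\sin\lambda_mx .
\]
We use van der Corput's second derivative test \cite[Theorem~5.9]{Tit}: if $F$
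is real and $0<\omega\le F''\le h\omega$ on an interval $I$ of length at least
one, then
\[
\Bigl|\sum_{m\in I}e^{iF(m)}\Bigr|\le C_h\bigl(|I|\,\omega^{1/2}+\omega^{-1/2}\bigr).
\]

\begin{lem}\label{l-sums}
Both series converge locally uniformly on $(0,\infty)$. Uniformly in $M\ge1$:
\begin{enumerate}
\item[(a)] if $x\ell_M\ge1$, then $|P_M(x)|+|Q_M(x)|\le C(x/\ell_M)^{1/2}$;
\item[(b)] if $0<x\le1$, then $|P_M(x)|+|Q_M(x)|\le C$ and $|Q_1(x)|\le Cx$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $I\subset[K,2K]$ be an interval, $K\ge1$, and let $\tau\in[0,2]$ and
$\vartheta\in\re$. On $I$ we have $x\lambda''(t+\tau)\asymp x\ell_K/K$. Let $w$
be one of the weights $1/t$, $b$, $b(\lambda')^2$; each satisfies $t|w'|\le Cw$.
Van der Corput's test and summation by parts give
\begin{equation}\label{eq-vdc}
\begin{split}
\Bigl|\sum_{m\in I}w(m+\tau)&e^{i\vartheta m+ix\lambda(m+\tau)}\Bigr|\\
&\le Cw(K)K^{1/2}\bigl\{(x\ell_K)^{1/2}+(x\ell_K)^{-1/2}\bigr\}.
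\end{split}
\end{equation}
(For intervals of length less than one this is trivial.)

(a) Split the sums into blocks $[K,2K)$ with $K=2^kM$, and take $\tau=0$ and
$\vartheta=0$ or $\pi$. We have $x\ell_K\ge1$ and $1/K\le b_K=K^{-1/2}/\ell_K$.
By \eqref{eq-vdc}, each block, or initial part of a block, contributes at most
$C(x/\ell_K)^{1/2}$. These bounds decrease geometrically in $k$. This proves (a)
and the locally uniform convergence.

(b) Let $M_0$ be the least positive integer with $x\ell_{M_0}\ge1$. For
$M\ge M_0$, (a) gives the bound $Cx$. It remains to estimate the sums over
$M\le m<M_0$. We split this range according to the blocks $[K,2K)$ with
$K=2^k<M_0$. For these blocks $x\ell_K<1$.

In $P_M$, a block contributes at most $C\min\{x\lambda_K,(x\lambda_K)^{-1/2}\}$,
by $|\sin y|\le|y|$ and by \eqref{eq-vdc}. Since $\lambda_{2K}\ge2\lambda_K$, the
sum over the blocks is bounded.

For $Q_M$, put $F(t)=b(t)\sin(x\lambda(t))$ and
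\[
\Delta^2F(m)=F(m+2)-2F(m+1)+F(m)=\int_0^2(1-|\tau-1|)F''(m+\tau)\,d\tau .
\]
Shifting indices, we see that
\[
\sum_{m=M}^{M_0-1}(-1)^mF(m)-\frac14\sum_{m=M}^{M_0-1}(-1)^m\Delta^2F(m)
\]
is a linear combination of $F(M)$, $F(M+1)$, $F(M_0)$ and $F(M_0+1)$ with bounded
coefficients. The last two values are at most $b_{M_0}\le1/\ell_{M_0}\le x$ in
modulus. The first two are at most $1$, and they are $O(x)$ when $M=1$.

It is thus enough to show that the sum involving $\Delta^2F$ is $O(x)$. Since
$b\lambda=t^{1/2}$ and $|\sin(x\lambda)|\le x\lambda$,
\begin{align*}
F''&=-x^2b(\lambda')^2\sin(x\lambda)
+x(2b'\lambda'+b\lambda'')\cos(x\lambda)+b''\sin(x\lambda)\\
&=-x^2b(\lambda')^2\sin(x\lambda)+O(xt^{-3/2}).
\end{align*}
The remainders sum to $O(x)$. To the main term we apply \eqref{eq-vdc} with
$\vartheta=\pi$ and $w=b(\lambda')^2\asymp t^{-1/2}\ell$. Uniformly in $\tau$, a
block contributes at most
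\[
Cx^2\ell_K(x\ell_K)^{-1/2}=Cx\,(x\ell_K)^{1/2}.
\]
These bounds increase geometrically in $k$, and the last one is at most $Cx$. So
their sum is $O(x)$.
\end{proof}

\subsection{Lipschitz continuity and decay}

\begin{lem}\label{l-lip}
Let $\s$ be given by \eqref{eq-family} with the standard choice. Assume
$\chi(x)=(1-|x|)_+^2$ unless $X\equiv1$. Then $\s$ is locally Lipschitz, and
$|\s|+|\s'|\le C\jap{x}^{1/2}$. Moreover, $W\in\A_{\exp}$,
$W_{\mathrm c}\in\A_{\mathrm c}$, and $\s\in\A_{\exp}$ if
$X(t)=1+\frac1{10}\log t$.
\end{lem}

\begin{proof}
We introduce the tails
\[
G_M(x)=\sum_{m\ge M}(-1)^ma_m(1-\cos\lambda_mx),\qquad
H_M(x)=\sum_{m\ge M}\frac{a_m}{X_m}\cos\lambda_mx+\frac{G_M(x)}x .
\]
The function $G_M$ is continuous, and $G_M(0)=0$. Since $a_m\lambda_m=b_m$ and
$b_m/X_m=1/m$, for $x\ne0$ we have
\[
G_M'=Q_M,\qquad H_M'=-P_M+Q_M/x-G_M/x^2 .
\]
By Lemma~\ref{l-sums}(b) and parity, $|G_M|\le C|x|$ and $|G_1|\le Cx^2$ for
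$|x|\le1$. Hence $H_1$ is continuous at $0$, and
\begin{equation}\label{eq-Hnear}
|H_M|\le C,\quad|H_M'|\le C/|x|,\quad|H_1'|\le C\qquad(0<|x|\le1).
\end{equation}
By Lemma~\ref{l-sums}(a) and $\sum_{m\ge M}a_m\le CM^{-1/2}\ell_M^{-2}$,
\begin{equation}\label{eq-Hfar}
|H_M|+|H_M'|\le C(|x|/\ell_M)^{1/2}\qquad(|x|\ge1).
\end{equation}
If $X\equiv1$, then $\s=\chi\cdot(1+H_1)$, and all the claims for this case
follow.

Otherwise, let $w_m(x)=\chi(x/X_m)$. Summation by parts gives
\begin{equation}\label{eq-abel}
\s=\chi\cdot(1+H_1)+\sum_{M\ge2}(w_M-w_{M-1})H_M .
\end{equation}
Put $y_M=X_{M-1}^{-1}-X_M^{-1}$, so that $\sum_{M\ge2}y_M\le1$. For $x\neq0$,
the functions $y\mapsto\chi(xy)$ and $y\mapsto y\chi'(xy)$ are Lipschitz on
$(0,1]$, with constants $2|x|$ and $2$. Therefore
\[
0\le w_M-w_{M-1}\le2|x|y_M,\qquad|w_M'-w_{M-1}'|\le2y_M .
\]
So \eqref{eq-abel} may be differentiated term by term for $x\ne0$. By
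\eqref{eq-Hnear}, for $0<|x|\le1$ the series in \eqref{eq-abel} is $O(|x|)$ and
its derivative is bounded. Thus $\s$ is Lipschitz on $[-1,1]$.

For $|x|\ge1$, only the indices $M$ with $X_M>|x|$ contribute. Let $M(x)$ be the
least of them. By \eqref{eq-Hfar} and $\sum_{M\ge2}(w_M-w_{M-1})\le1$,
\[
|\s(x)|+|\s'(x)|\le C\bigl(|x|/\ell_{M(x)}\bigr)^{1/2}\le C|x|^{1/2}.
\]
In the logarithmic case, $M(x)>e^{10(|x|-1)}$ and $\ell(t)\ge t^{2/5}$. The
middle expression is then at most $C|x|^{1/2}e^{-2|x|}$.
\end{proof}

\subsection{Polynomial decay, and the end of the proof}\label{ss-random}

To obtain the optimal decay when $X(t)=t^\delta$, we need square root
cancellation for large $x$. We get it by moving the frequencies at random. Recall
Hoeffding's inequality \cite{Hoe}: a sum of $K$ independent centered real random
variables, each bounded by $D$ in modulus, exceeds $t$ in modulus with
probability at most $2\exp(-t^2/(2KD^2))$.

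\begin{lem}\label{l-random}
Let $p>1$, $0<\delta<1/(2p)$, $X(t)=t^\delta$ and $\chi(x)=(1-|x|)_+^2$. Take
$B=1$, $\theta_m=1$ and $Y_m=X_m$. Then the $\eta_m$ can be chosen so that the
function \eqref{eq-family} belongs to $\A_p$.
\end{lem}

\begin{proof}
Let $\nu$ be a smooth even probability density supported in $[-1/4,1/4]$. Set
$\eta_m=\lambda_m+\tau_m$, where the $\tau_m$ are independent with density $\nu$.
Denote the resulting function by $\tilde\s$, and let $\s$ and $w_m$ be as in
Lemma~\ref{l-lip} and its proof. We have
\begin{equation}\label{eq-decomp}
\tilde\s=\hat\nu\s+(1-\hat\nu)\chi
+\frac{1-\hat\nu(x)}x\sum_m(-1)^ma_mw_m+\sum_mf_m,
\end{equation}
where
\[
f_m(x)=a_mw_m(x)\Bigl(\frac1{X_m}-\frac{(-1)^m}x\Bigr)
\Re\bigl\{e^{i\lambda_mx}(e^{i\tau_mx}-\hat\nu(x))\bigr\}.
\]
We show that each of the four terms in \eqref{eq-decomp} is Lipschitz and is
$O(\jap{x}^{-p})$ together with its derivative. For the first two, this follows
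from Lemma~\ref{l-lip}, because $\hat\nu$ is a Schwartz function. In the third,
$(1-\hat\nu(x))/x$ is smooth and bounded with bounded derivative, and
\[
\sum_ma_m(|w_m|+|w_m'|)\le C\sum_{m>|x|^{1/\delta}}m^{-3/2}
\le C\jap{x}^{-1/(2\delta)}\le C\jap{x}^{-p}.
\]

The functions $f_m$ are independent and centered, and they vanish for
$|x|\ge X_m$. Since $e^{i\tau_mx}-\hat\nu(x)$ vanishes at $x=0$, the function
$f_m$ is Lipschitz, $f_m'$ is Lipschitz on each half-line, and
\[
|f_m^{(k)}(x)|\le Ca_m\lambda_m^k\jap{x}^{-1},\quad k=0,1,2,
\]
almost everywhere, with a deterministic constant. For $K=1,2,4,\dots$, let
$F_K=\sum_{K\le m<2K}f_m$. We claim that almost surely, with a random constant
$C$,
\begin{equation}\label{eq-FK}
\jap{x}\bigl(|F_K(x)|+|F_K'(x)|\bigr)\le CK^{-\delta(p-1)}
\quad\text{for all $K$ and }x\ne0.
\end{equation}
For $F_K$ itself this is clear, since $Ka_K\le K^{-1/2}\le K^{-\delta(p-1)}$. For
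the derivative, Hoeffding's inequality with $D=Cb_K=CK^{\delta-1}$ gives, for each
$x\ne0$,
\[
\mathbb P\bigl(\jap{x}|F_K'(x)|>K^{-\delta(p-1)}\bigr)
\le2\exp(-cK^{1-2\delta p}).
\]
We apply this at the $O(K^3)$ nonzero points of $K^{-2}\ze$ with
$|x|\le(2K)^\delta$. Since $2\delta p<1$, the Borel--Cantelli lemma gives the
required bound at all of these points. On each half-line, $\jap{x}F_K'$ has
Lipschitz constant at most $CKa_K\lambda_K^2=CK^{3/2}$. Passing to a general $x$
therefore costs at most $CK^{-1/2}$, and \eqref{eq-FK} follows.

Finally, $F_K(x)=0$ unless $(2K)^\delta>|x|$. Summing \eqref{eq-FK} over the
remaining $K$ gives the bound $C\jap{x}^{-p}$ for $\sum_mf_m$ and its derivative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-ex}]
For (i) and (ii) we take the standard choice, with $X\equiv1$ and
$X(t)=1+\frac1{10}\log t$ respectively, and apply Lemma~\ref{l-lip}. For (iii) we
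choose $\delta\in(0,1/(2p))$ with $s(\delta)=s$ and apply Lemma~\ref{l-random}.

In each case Lemma~\ref{l-fourier} gives $\Re\hat\s\ge\hat\chi>0$. So $|\hat\s|$
is even, continuous and positive, and its size at infinity is given by
\eqref{eq-size}. This proves the estimates for $|\hat\s|$ on the whole line, and
\eqref{eq-transl} gives those for $\Omega_n$. By \eqref{eq-poisson},
$\Re S_N>0$ everywhere, so $T_N$ is bijective for all $N>0$.
\end{proof}

\begin{rem}
For $X\equiv1$ the proof works with any $B>0$. Hence $(1-t)Z+tW$ has all the
properties of $W$ stated in Theorem~\ref{t-ex}, for every $0<t\le1$. A
perturbation of FReX that is arbitrarily small in the Lipschitz norm can thus
raise the exponent from $1/4$ to $3/10$.
\end{rem}

\subsection{Activation functions that are not exact}

The same family shows that exactness cannot be omitted from
Theorem~\ref{t-lower}.

\begin{thm}\label{t-free}
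Every admissible $\s$ satisfies $\Omega_n=o(n^{1/3})$. For each $3/2<s<5/3$,
there is $\s\in\A_{\mathrm c}$ with $|\hat\s(\xi)|\asymp\jap{\xi}^{-s}$ and
$\Omega_n\asymp n^{1/(2s)}$.
\end{thm}

\begin{proof}
For $R=\Omega_n/2$, \eqref{eq-nec} gives
$R^3\le4\e n\int_R^{2R}\xi^2|\hat\s|^2d\xi$. The integral tends to zero as
$R\to\infty$, and the first claim follows.

For the second, take $X(t)=t^\delta$ with $s(\delta)=s$, and set
$\chi(x)=(1-|x|)_+^2$, $Y_m=1$, $\theta_m=(-1)^m$ and $\eta_m=\lambda_m$ in
\eqref{eq-family}. Then
\[
\s(x)=\chi(x)\Bigl(B+\sum_m(-1)^ma_m-G_1(x)+\frac{G_1(x)}x\Bigr).
\]
Since $|G_1'(x)|\le C|x|$ on $[-1,1]$ and $G_1(0)=0$, we have
$\s\in\A_{\mathrm c}$. By Lemma~\ref{l-fourier} and \eqref{eq-size},
$|\hat\s(\xi)|\asymp\xi^{-s}$ for large $\xi$, whatever $B$ is. By
Theorem~\ref{t-frex}(ii), $\s$ is not even. So $\Im\hat\s$, which is real analytic
and independent of $B$, has at most countably many zeros. Since $\hat\chi>0$, we
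can choose $B$ so that $\Re\hat\s$ vanishes at none of them. Then $\hat\s$ has no
real zero, and we apply \eqref{eq-transl}.
\end{proof}

By Theorem~\ref{t-lower}(i), each of these faster activations gives a singular
discrete network along some sequence of mesh sizes tending to zero.

%%%%%%%%%%%%%%%%%%%%%%%
\section{Convergence of the gradient descent with the new activation}
\label{s-conv}

In this section $\s=W$. We check that the convergence results for FReX in
\cite[Section~5]{MN} carry over, with better rates.

\subsection{The continuous model}

\begin{thm}\label{t-cont}
The operator $T$ is an isomorphism from $L^2(\re)$ onto $H^{5/3}(\re)$. For
$f,\psi_0\in L^2(\re)$ we have $g_n\to f$ in $L^2$, and if $f\in H^{5/3}(\re)$,
then $\psi_n\to T^{-1}f$ in $L^2$. For every $\rho>0$,
\[
\mathcal E_n(\rho)\asymp n^{-3\rho/10}.
\]
\end{thm}

\begin{proof}
The first claim restates $|\widehat W(\xi)|\asymp\jap{\xi}^{-5/3}$. We have
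$0<r_\e<1$, and $T^{-1}f-\psi_n$ obeys the same recursion \eqref{eq-err} as
$e_n$. Both convergence statements follow by dominated convergence. Finally,
\begin{equation}\label{eq-sup}
\mathcal E_n(\rho)\le\sup_\xi\,\jap{\xi}^{-\rho}
\exp\bigl(-cn\jap{\xi}^{-10/3}\bigr)\le Cn^{-3\rho/10},
\end{equation}
and the lower bound is \eqref{eq-worst}.
\end{proof}

For FReX, the corresponding space is $H^2(\re)$ and the rate is $n^{-\rho/4}$. By
Theorem~\ref{t-lower} and \eqref{eq-worst}, no exact activation in $\A_{\exp}$
improves on the rate of $W$ by more than a factor $C(\log n)^{\rho/5}$.

\subsection{The discrete model}

For $\varphi\in\ell^2(N^{-1}\ze)$ we use the discrete Sobolev norm
\[
\norm{\varphi}_{H^\rho_N}^2=\frac1{2\pi}\int_{-\pi N}^{\pi N}\jap{\xi}^{2\rho}
\Bigl|\frac1N\sum_z\varphi(z)e^{-iz\xi}\Bigr|^2d\xi .
\]
By the first sum in \eqref{eq-poisson}, $\norm{T_N}$ is bounded for $N\ge1$. We
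fix $\e$ with $0<2\e\sup_{N\ge1}\norm{T_N}^2<1$.

\begin{thm}\label{t-disc}
Let $\rho>0$. For all $N\ge1$ and $n\ge1$, the errors of the discrete gradient
descent satisfy
\begin{align*}
\norm{e_n}&\le\Bigl(1-\frac{2\e}{N^2}\tanh^2\frac1{2N}\Bigr)^n\norm{e_0},\\
\norm{e_n}&\le C\bigl(n^{-3\rho/10}+N^{-\rho}\bigr)\norm{e_0}_{H^\rho_N},
\end{align*}
where $C$ does not depend on $N$, $n$ or $e_0$.
\end{thm}

\begin{proof}
We have $\Re\widehat W\ge\hat Z$. By \eqref{eq-poisson}, $\Re S_N$ is then at
least the symbol of the FReX network at every frequency, and \eqref{eq-frex}
gives the first inequality.

For $|\xi|\le\pi N$, \eqref{eq-poisson} also gives
\[
|S_N(\xi)-\widehat W(\xi)|\le C\sum_{k\ge1}(Nk)^{-5/3}\le CN^{-5/3}.
\]
Hence there is $c_0>0$ such that $|S_N(\xi)|\ge c\jap{\xi}^{-5/3}$ whenever
$\jap{\xi}\le c_0N$. For these frequencies we argue as in \eqref{eq-sup}. For the
others we use $\jap{\xi}^{-\rho}\le(c_0N)^{-\rho}$.
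\end{proof}

Thus the accuracy $O(N^{-\rho})$, which is the natural one for the lattice, is
reached in $O(N^{10/3})$ steps. FReX needs order $N^4$ steps in the worst case,
since its symbol is comparable to $\jap{\xi}^{-2}$ on $[-\pi N,\pi N]$.

%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion and discussion}

The order $n^{1/4}$ found in \cite{MN} is not the limit for networks with fixed
biases. For Lipschitz activations that decay exponentially and parametrize every
fine lattice exactly, the optimal exponent is $3/10$, and it is attained by an
explicit modification of FReX.

We end with some comments on the meaning and the scope of these results.
\begin{itemize}
\item The gain requires asymmetry. Fundamental solutions of second order
operators, such as FReX, already give the optimal order among even Lipschitz
activations.
\item The condition number does not detect the gain. By
Theorem~\ref{t-frex}(i), that of $T_N^*T_N$ is at least $cN^4$ along a sequence of
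meshes for every admissible activation. Nevertheless, $W$ reaches the lattice
accuracy in $O(N^{10/3})$ steps.
\item For exact activations, localization has a price. The optimal exponent
$(3p-1)/(10p-4)$ decreases from $1/3$ to $3/10$ as $p$ grows from $1$ to
$\infty$. We have not decided whether the endpoint $s=s_p$ can be attained in
Theorem~\ref{t-ex}(iii).
\item Theorem~\ref{t-lower} is a worst-case statement on the line. It finds a
slowly learned frequency in every high octave, and does not say that most
frequencies are slow. Its proof, like that of Theorem~\ref{t-frex}(i), uses all
real values of $N$.
\item The results are asymptotic, with constants depending on the activation. We
make no claim about the performance of $W$ in practice.
\end{itemize}

It would be interesting to know the corresponding exponents on a bounded
interval and for multidimensional inputs. Another question is whether
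Theorem~\ref{t-lower} holds when exactness is replaced by a bound
$\alpha_N\ge cN^{-2}$ for integer $N$ only.

%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
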